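\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\winf}{WInf}
\DeclareMathOperator*{\wsup}{WSup}
\DeclareMathOperator{\wmin}{WMin}
\def\R{\mathbb{R}}
\def\U{\mathcal{U}}
\def\L{\mathcal{L}}
\def\F{\mathcal{F}}
\def\Q{\mathcal{Q}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}

\title{\large\bf The number of operator multipliers needed in robust vector duality}
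\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the robust vector problem
\[
\mathrm{(RVP)}\qquad \wmin\{F(x): x\in C,\ G_u(x)\in -S\ \ \forall u\in\U\}
\]
with $d+1$ objectives, a cone $S\subset\R^p$ and an uncertainty set $\U\subset\R^q$. Dinh and Long proved strong duality for three Lagrange duals of (RVP), whose multipliers are respectively rank-one, positive and weakly positive operators. We ask how many multipliers each dual needs in order to reproduce the whole Pareto front within $\eps$.

Under their hypotheses, for bounded data that are Lipschitz in $u$, the worst-case answer is $\eps^{-\beta}$ up to logarithmic factors, where
\[
\beta=\min\Big\{\frac d2,\ \frac{d(p+q)}{d+\kappa}\Big\}.
\]
Here $\kappa=0$ for rank-one operators, $\kappa=\min\{p,\,1+p/2,\,3\}$ for positive operators, and $\kappa=p$ for weakly positive operators. The first and third exponents are sharp for every cone $S$. The second is attained by the second-order cone, and it improves to the third when $S$ is polyhedral. Thus three duals with the same value can have three different orders of complexity.
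\end{abstract}

\section{Introduction}

Throughout, $X$ is a locally convex Hausdorff space, $Y=\R^{d+1}$ and $Z=\R^p$, with $d,p\ge1$. The cones $K\subset Y$ and $S\subset Z$ are closed, convex and pointed, and have nonempty interiors. Their dual cones are $K^+$ and $S^+$. A vector $k\in\inte K$ is fixed.

Our object is the \emph{robust vector problem}
\[
\mathrm{(RVP)}\qquad \wmin\{F(x): x\in C,\ G_u(x)\in -S\ \ \forall u\in\U\},
\]
where $C\subset X$, $F\colon X\to Y$, $G_u\colon X\to Z$, and the uncertainty set $\U\subset\R^q$ is nonempty and compact. The case $q=0$ means that there is no uncertainty. The feasible set is denoted by $A$ and is assumed to be nonempty.

Farkas lemmas and Lagrange duality for such problems were developed in \cite{DGLL,DGLM,DL18}. They lead to a dual (RVD), whose multipliers are the positive operators from $Z$ to $Y$, and to a dual $(\mathrm{RVD}_w)$, which uses the larger class of weakly positive operators. From the $k$-sectional convexity of epigraphs of conjugate mappings, Dinh and Long \cite{DL} obtained a third dual $(\mathrm{RVD}^k)$, which uses only positive operators with range in $\R k$. They proved that one set of hypotheses gives strong duality for all three \cite[Theorems 6.4 and 6.7]{DL}. Further representations and duals appear in \cite{DL21}. These results provide a multiplier for each point of the front, and for this purpose the three classes are interchangeable (Remark~\ref{rem:same}).

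The present paper asks what the larger classes are good for. One multiplier can serve many points of the front. We therefore count how many multiplier--scenario pairs are needed to serve all points with error at most $\eps$. Put
\begin{equation}\label{eq:beta}
\beta(\kappa):=\min\Big\{\frac d2,\ \frac{d(p+q)}{d+\kappa}\Big\},
\qquad \kappa_p:=\min\Big\{p,\ 1+\frac p2,\ 3\Big\}.
\end{equation}
Theorems~\ref{thm:upper} and \ref{thm:lower} give the following worst-case orders, up to logarithmic factors.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
dual problem & cone $S$ & number of pairs\\ \hline
$(\mathrm{RVD}^k)$ & every $S$ & $\eps^{-\beta(0)}$\\
(RVD) & the worst $S$ (the second-order cone) & $\eps^{-\beta(\kappa_p)}$\\
(RVD) & every polyhedral $S$ & $\eps^{-\beta(p)}$\\
$(\mathrm{RVD}_w)$ & every $S$ & $\eps^{-\beta(p)}$
\end{tabular}
\end{center}
No smoothness is assumed, and the dimension of $X$ plays no role. For five objectives and one second-order cone constraint in $\R^3$, without uncertainty, the three exponents are $2$, $24/13$ and $12/7$.

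The closest quantitative results that we know concern approximation by half-spaces. There the optimal order is $\eps^{-d/2}$, by the theorems of Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI}. Ararat, Ulus and Umer \cite{AUU} attain this order with an algorithm for convex vector problems. The term $d/2$ in \eqref{eq:beta} is this classical bound, and the term $p+q$ in $\beta(0)$ comes from a grid. To our knowledge the upper bounds with $\kappa>0$, and all the lower bounds, are new.

Several ideas in the proofs come from elsewhere. Lemma~\ref{lem:caps}(ii) is a version for functions of the volume-sensitive cap count of Arya, Arya, da Fonseca and Mount \cite{AAFM}, and uses their idea of comparing a cap with its polar. We also use a packing bound from \cite{AFM}. The stabbing of large convex sets by flats was studied by Har-Peled and Jones \cite{HJ}, and their exponent reappears in Section~4. The configurations in Section~5 are random relatives of Whitney's example of a function with many critical values \cite{Whi}.

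Section~2 states the hypotheses and identifies operator multipliers with affine maps on the set of weights. Section~3 collects the geometric tools. The upper bounds are proved in Section~4 and the lower bounds in Section~5. Section~6 compares the three duals and specializes the results to inequality constraints.

\section{Preliminaries and notations}

We write $|\cdot|$ for Euclidean norms and $\vol$ for Lebesgue measure in the relevant dimension. The number $\eps$ is small and positive, and $\ell:=\log(1/\eps)$. The letters $c,c_0,c_1,\dots$ denote positive constants that may depend on the problem but not on $\eps$. The relation $s\lesssim t$ means $s\le ct$.

For $M\subset Y$, the finite points of $\winf M$ are those of $\cl(M+\inte K)\setminus(M+\inte K)$, and $\wmin M=M\cap\winf M$. The weak supremum is $\wsup M=-\winf(-M)$.

The following hypotheses are in force in the whole paper.
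\begin{itemize}[leftmargin=3.2em]
\item[$(\mathcal H_0)$] $C$ is closed and convex, $y^*\circ F$ is convex and lower semicontinuous for each $y^*\in K^+$, and each $G_u$ has a closed convex $S$-epigraph.
\item[$(\mathcal H_1)$] For $z_1,z_2\in S^+$ and $u_1,u_2\in\U$, there are $z\in S^+$ and $u\in\U$ with $z_1\cdot G_{u_1}+z_2\cdot G_{u_2}\le z\cdot G_u$ on $C$.
\item[$(\mathcal H_2')$] $F$ and each $G_u$ are bounded on $C$, and $u\mapsto G_u(x)$ is Lipschitz, uniformly in $x\in C$.
\item[$(C_0)$] For each $u\in\U$ there is $x_u\in C$ with $G_u(x_u)\in-\inte S$.
\end{itemize}
These are the hypotheses of \cite[Theorems 6.4 and 6.7]{DL}, except that $(\mathcal H_2')$ is a quantitative strengthening of the semicontinuity assumed there. By \cite[Corollary 7.2]{DL}, they imply that every lower semicontinuous convex $f\colon X\to\R$ satisfies
\begin{equation}\label{eq:scalar}
\inf_A f=\max_{(z,u)\in S^+\times\U}\ \inf_{x\in C}\,\{f(x)+z\cdot G_u(x)\}.
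\end{equation}

An operator $T\in\L(Z,Y)$ is \emph{positive} if $T(S)\subset K$, and \emph{weakly positive} if $T(S)$ does not meet $-\inte K$. We call it \emph{rank-one} if $Ts=(z\cdot s)k$ for some $z\in S^+$. Put
\[
\Phi(T,u):=\{F(x)+T(G_u(x)+s): x\in C,\ s\in S\}.
\]
Each of the three dual problems has the form
\[
\wsup_{T,\ u\in\U}\ \winf\Phi(T,u).
\]
The operator $T$ is rank-one in $(\mathrm{RVD}^k)$, positive in (RVD), and weakly positive in $(\mathrm{RVD}_w)$. In the first two cases the slack $s$ has no effect.

\begin{definition}
A pair $(T,u)$ \emph{certifies} $y\in Y$ if $y\notin\Phi(T,u)+\inte K$.

Let $\F$ be a bounded subset of $\winf F(A)$, for instance the front $\wmin F(A)$. We denote by $N_k(\eps)$ the least number of pairs $(T,u)$, with $T$ rank-one, such that each point $y-\eps k$ with $y\in\F$ is certified by one of them. The numbers $N_+(\eps)$ and $N_{\rm w}(\eps)$ are defined in the same way with positive and with weakly positive operators.
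\end{definition}

Since $F(A)\subset\Phi(T,u)$, no feasible value lies strictly below a certified point. Thus we count the Lagrangian relaxations needed to locate $\F$ from below with error $\eps$. For positive $T$, the pair $(T,u)$ certifies $y$ exactly when $(0,-y)\in\epi(F+I_C+T\circ G_u)^*$, in the notation of \cite{DL}. Clearly $N_{\rm w}\le N_+\le N_k$, and all three are nonincreasing in $\eps$.

Choose coordinates $y=(y',y'')\in\R^d\times\R$ in which $k=(0,1)$, and put
\[
W:=\{w\in\R^d:(w,1)\in K^+\},\qquad \la w,y\ra:=w\cdot y'+y''.
\]
The set of \emph{weights} $W$ is a convex body. After rescaling $y'$, we may assume $W\subset[-1,1]^d$. Define
\[
v(w):=\inf_{x\in A}\la w,F(x)\ra,\qquad
\varphi(w,z,u):=\inf_{x\in C}\{\la w,F(x)\ra+z\cdot G_u(x)\}.
\]
Both functions are finite and Lipschitz on bounded sets. The function $v$ is concave, and $\varphi$ is concave in $(w,z)$.

The formula $\tau(w)\cdot s=\la w,Ts\ra$ identifies the operators $T\in\L(Z,Y)$ with the affine maps $\tau\colon\R^d\to\R^p$. We use $T$ and $\tau$ interchangeably.

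\begin{lemma}\label{lem:dict}
\begin{itemize}[nosep]
\item[\rm(i)] $T$ is rank-one if and only if $\tau$ is a constant in $S^+$. It is positive if and only if $\tau(W)\subset S^+$, and weakly positive if and only if $\tau(W)\cap S^+\ne\emptyset$.
\item[\rm(ii)] $(T,u)$ certifies $y$ if and only if some $w\in W$ satisfies
\[
\tau(w)\in S^+\quad\text{and}\quad\varphi(w,\tau(w),u)\ge\la w,y\ra .
\]
\item[\rm(iii)] If $y\in\winf F(A)$, then $\min_{w\in W}\{\la w,y\ra-v(w)\}=0$.
\item[\rm(iv)] There is $R>0$ such that each $w\in W$ has an \emph{optimal pair} $(z,u)\in S^+\times\U$, meaning that $\varphi(w,z,u)=v(w)$, with $|z|\le R$.
\end{itemize}
\end{lemma}

\begin{proof}
The first two claims of (i) follow from the definitions. If $M+K$ is convex, separation shows that $y\notin M+\inte K$ if and only if $\la w,y\ra\le\inf_M\la w,\cdot\ra$ for some $w\in W$. With $M=T(S)$ and $y=0$, this gives the last claim of (i). With $M=F(A)$ it gives (iii), because $y\in\cl(F(A)+K)$ implies $\la\cdot,y\ra\ge v$ on $W$.

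The set $\Phi(T,u)+K$ is the image of the convex set $\{(F(x),G_u(x)):x\in C\}+(K\times S)$ under $(y,s)\mapsto y+Ts$, so it is convex. The infimum of $\la w,\cdot\ra$ over $\Phi(T,u)$ equals $\varphi(w,\tau(w),u)$ if $\tau(w)\in S^+$, and $-\infty$ otherwise. This proves (ii).

Optimal pairs exist by \eqref{eq:scalar}. By $(C_0)$, $(\mathcal H_2')$ and compactness, there is $\gamma>0$ such that for each $u$, some ball of radius $\gamma$ centered in $G_u(C)$ lies in $-S$. Hence $\varphi(w,z,u)\le c-\gamma|z|$ on $W\times S^+\times\U$. Since $v$ is bounded on $W$, (iv) follows.
\end{proof}

\begin{remark}\label{rem:same}
By (ii), a point certified by $(\tau,u)$ is also certified by a constant multiplier $\tau(w)$ with the same $u$. This is the classical construction of rank-one multipliers; see \cite{SNT}. So the three duals can differ only in how many points one multiplier certifies.
\end{remark}

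\section{Basic tools: caps, random affine maps and coverings}

\subsection{Caps of the set of weights}

For $\eta\in\R^d$, let $w_\eta$ minimize $\eta\cdot w-v(w)$ over $W$, and put
\[
f_\eta(w):=\eta\cdot(w-w_\eta)-v(w)+v(w_\eta),\qquad
D_\eta(t):=\{w\in W:f_\eta(w)\le t\}.
\]
The function $f_\eta$ is convex with minimum $0$ on $W$, and $f_\eta+v$ is affine. We call the compact convex sets $D_\eta(t)$ \emph{caps}. By Lemma~\ref{lem:dict}(iii),
\begin{equation}\label{eq:fy}
f_{y'}(w)=\la w,y\ra-v(w)\qquad\text{for } y=(y',y'')\in\F .
\end{equation}

\begin{lemma}\label{lem:caps}
Let $H\subset\R^d$ be bounded.
\begin{itemize}[nosep]
\item[\rm(i)] Some set of $\lesssim\eps^{-d/2}$ weights meets $D_\eta(\eps)$ for every $\eta\in H$.
\item[\rm(ii)] There is a finite family $\mathcal D$ of caps of the form $D_{\eta_i}(\eps)$ such that each $D_\eta(2\eps)$, $\eta\in H$, contains a member of $\mathcal D$, and
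\[
\sum_{D\in\mathcal D}\frac1{\vol D}\lesssim\eps^{-d}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) This is the argument of \cite{BI,Dud}. For all $\eta,\xi$,
\[
f_\eta(w_\xi)+f_\xi(w_\eta)=(\eta-\xi)\cdot(w_\xi-w_\eta)\le\tfrac14|(\eta-w_\eta)-(\xi-w_\xi)|^2 .
\]
Choose $\lesssim\eps^{-d/2}$ points $\xi\in H$ for which the vectors $\xi-w_\xi$ form a $\sqrt\eps$-net of the bounded set $\{\eta-w_\eta:\eta\in H\}$. The corresponding weights $w_\xi$ have the required property.

(ii) For $\eta\in H$ put
\[
B_\eta:=\{\xi\in\R^d:|\xi\cdot(w-\tilde w)|\le\eps/4\ \text{ for all }w,\tilde w\in D_\eta(\eps)\}.
\]
The functions $f_\eta$, $\eta\in H$, are uniformly bounded on $W$. By convexity, $D_\eta(\eps)$ contains $w_\eta+c\eps(W-w_\eta)$, so all the $B_\eta$ lie in a fixed ball. By John's theorem, $D_\eta(\eps)$ lies in a translate of a centered ellipsoid $E$ with $\vol E\le d^d\vol D_\eta(\eps)$. Then $B_\eta$ contains $\eps/8$ times the polar of $E$. Hence
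\begin{equation}\label{eq:mahler}
\vol B_\eta\gtrsim\eps^d/\vol D_\eta(\eps).
\end{equation}

Let $\xi\in B_\eta$. If $f_\eta(w)>\eps$, then $w_\eta+\eps(w-w_\eta)/f_\eta(w)$ belongs to $D_\eta(\eps)$. Therefore
\[
|\xi\cdot(w-w_\eta)|\le\tfrac14\max\{\eps,f_\eta(w)\}\qquad(w\in W).
\]
It follows that $f_{\eta+\xi}(w)=f_\eta(w)+\xi\cdot(w-w_\eta)+m$ with a constant $m\in[0,\eps/4]$, and then that
\begin{equation}\label{eq:nest}
D_\eta(\eps)\subset D_{\eta+\xi}(3\eps/2)\subset D_\eta(2\eps).
\end{equation}

Take a maximal family of points $\eta_i\in H$ for which the sets $\eta_i+B_{\eta_i}$ are pairwise disjoint. These sets lie in a fixed ball. By \eqref{eq:mahler}, the family is finite and the stated sum is $\lesssim\eps^{-d}$. For $\eta\in H$, the set $\eta+B_\eta$ shares a point $\tilde\eta$ with some $\eta_i+B_{\eta_i}$. Now \eqref{eq:nest} gives $D_{\eta_i}(\eps)\subset D_{\tilde\eta}(3\eps/2)\subset D_\eta(2\eps)$.
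\end{proof}

\subsection{Random affine maps}

A \emph{cell} is a parallelotope $Q=z_Q+\sum_{l=1}^p[-1,1]g_l$, given with an ordered basis $g_1,\dots,g_p$ of $\R^p$ and an \emph{index} $j=j_Q\in\{1,\dots,p\}$. Dilates of cells and boxes, such as $3Q$, are taken about the center. For $I\subset\{1,\dots,d\}$, let $\pi_I$ be the coordinate projection of $\R^d$ onto $\R^I$.

\begin{lemma}\label{lem:random}
Let $Q$ be a cell of index $j\le d$, and let $I=\{i_1<\dots<i_j\}$. Choose $\lambda\in[0,1]$ and $\mu\in[-2,2]^p$ uniformly and independently, and put
\begin{equation}\label{eq:tau}
\tau(w):=z_Q+\sum_{l\le p}\mu_lg_l+\lambda\sum_{l\le j}w_{i_l}g_l .
\end{equation}
Then $\tau(W)\subset3Q$. Let $E\subset W\times Q$ be compact and convex, with projection $E'$ on $W$. With probability at least
\[
c\,\vol(\pi_IE')\prod_{l>j}\min\{1,\eps/|g_l|\},
\]
where $c$ depends only on $p$, some $(w,z)\in E$ satisfies $|\tau(w)-z|\le(p-j)\eps$.
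\end{lemma}

\begin{proof}
The inclusion holds because $W\subset[-1,1]^d$. Write $z=z_Q+\sum_l t_lg_l$ and put $\Psi_\lambda(w,z):=(t_l-\lambda w_{i_l})_{l\le j}$. Then $\Psi_\lambda(E)$ is a convex subset of $[-2,2]^j$.

We may assume $\vol(\pi_IE')>0$. A largest simplex in $\pi_IE'$ has volume $V\gtrsim\vol(\pi_IE')$. Lift its vertices to points of $E$. The images of these points under $\Psi_\lambda$ span a simplex in $\Psi_\lambda(E)$. Its signed volume is a polynomial in $\lambda$ of degree $j$, with leading coefficient $\pm V$. All norms on polynomials of degree at most $j$ are equivalent, so
\[
\int_0^1\vol\Psi_\lambda(E)\,d\lambda\gtrsim\vol(\pi_IE').
\]
Hence, with probability $\gtrsim\vol(\pi_IE')$, we have $(\mu_l)_{l\le j}=\Psi_\lambda(w,z)$ for some $(w,z)\in E$. In that event $\tau(w)-z=\sum_{l>j}(\mu_l-t_l)g_l$. Each remaining $\mu_l$ independently lies within $\eps/|g_l|$ of $t_l$ with probability at least $\frac12\min\{1,\eps/|g_l|\}$.
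\end{proof}

\subsection{Coverings of the dual cone}

Let $b$ be a parameter with $\sqrt\eps\le b\le1$. Constants will not depend on $b$. The \emph{cost} of a cell is
\[
n(Q):=(b/\eps)^{j_Q}\prod_{l>j_Q}\max\{1,|g_l|/\eps\}\ \ge 1 .
\]

We need two known facts about a fixed convex body $\Sigma\subset\R^n$, $n\ge2$. The \emph{depth} of $x\in\Sigma$ is its distance to the boundary, and its Macbeath regions are $M^\lambda(x):=x+\lambda((\Sigma-x)\cap(x-\Sigma))$.
\begin{itemize}[leftmargin=3.2em]
\item[(M1)] If $M^{1/5}(x)$ meets $M^{1/5}(\tilde x)$, then $\tilde x\in M^{4/5}(x)$ \cite[Lemma 2.7]{AAFM}.
\item[(M2)] A set of points with depths in $[\sigma,2\sigma]$ and with pairwise disjoint regions $M^{1/5}$ has $\lesssim\sigma^{-(n-1)/2}$ elements. This is \cite[Lemma 3.2]{AFM}. It is stated there in terms of cap widths, which are comparable to depths by \cite[Lemma 2.11]{AAFM}.
\end{itemize}

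\begin{lemma}\label{lem:cover}
In each of the cases below there is a finite family $\Q$ of cells, lying in a fixed bounded set, with the stated properties and such that every $z\in S^+$ with $|z|\le R$ is at distance $\lesssim\eps$ from $S^+\cap\bigcup\Q$.
\begin{itemize}[nosep]
\item[\rm(a)] For any $S$: all indices equal $p$, and $\sum_{\Q} n(Q)=b^p\eps^{-p}$.
\item[\rm(b)] For polyhedral $S$: $3Q\subset S^+$ for all $Q\in\Q$, and $\sum_{\Q} n(Q)\lesssim b^p\eps^{-p}\ell^p$.
\item[\rm(c)] For any $S$: $3Q\subset S^+$ for all $Q\in\Q$, and $\sum_{\Q} n(Q)\lesssim b^{\kappa_p}\eps^{-p}\ell^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Take the single cube $[-R,R]^p$ with index $p$.

(b) The cone $S^+$ is a finite union of $p$-dimensional simplicial cones. In the coordinates of one that contains $z$, the point $z$ lies in $[0,c]^p$, and so at distance $\lesssim\eps$ from $[\eps,c]^p$. Cover $[\eps,c]$ by $\lesssim\ell$ intervals $[5\varrho/6,7\varrho/6]$, and take their products with index $p$.

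(c) For $p\le2$ the cone is polyhedral and $\kappa_p=p$, so (b) applies. Let $p\ge3$. Fix $e\in\inte S$ and let $\Sigma:=\{z\in S^+:z\cdot e=1\}$, a convex body of dimension $p-1$.

Let $P=z_P+\sum_{l=2}^p[-1,1]\tilde g_l$ be a rectangular box with $7P\subset\Sigma$, whose shortest half-edge is $\tilde g_p$. For $\varrho>0$, consider the cell $Q$ with
\[
z_Q=\varrho z_P,\qquad g_1=\tfrac16\varrho z_P,\qquad g_l=\tfrac76\varrho\tilde g_l\quad(l\ge2).
\]
It contains $[5\varrho/6,7\varrho/6]\cdot P$, and $3Q\subset\R_+\cdot(7P)\subset S^+$. Each $z\in S^+$ with $|z|\le R$ is at distance $\lesssim\eps$ from a point $tx$, where $t\in[\eps,c]$ and $x\in\Sigma$ has depth at least $\eps$. As in (b), $\lesssim\ell$ values of $\varrho$ suffice. It remains to cover the points of depth at least $\eps$ by boxes $P$, and to choose indices, at total cost $\lesssim b^{\kappa_p}\eps^{-p}\ell$ for each $\varrho$.

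$\bullet$ \emph{Depths in $[\eps,b^2]$.} Use the cubes of a grid of side $c\eps$ that meet this layer. For small $c$, they satisfy $7P\subset\Sigma$ and lie at depth at most $2b^2$. By volume, there are $\lesssim b^2\eps^{1-p}$ of them. With index $1$ each costs $\lesssim b/\eps$, so the total is $\lesssim b^3\eps^{-p}$.

$\bullet$ \emph{Depths in $[\sigma,2\sigma]$, where $\sigma=2^ib^2$ and $i\ge0$.} There are $\lesssim\ell$ nonempty layers. In each, take a maximal set of points with disjoint regions $M^{1/5}$. By (M1) and (M2), the layer is covered by $\lesssim\sigma^{1-p/2}$ sets $M^{4/5}(x)$.

By John's theorem, there is a centered box $P_0$ with $P_0\subset M^1(x)-x\subset(p-1)P_0$. So $M^{4/5}(x)$ is covered by a bounded number of translates $P$ of $\frac1{35}P_0$ centered in it. These satisfy $7P\subset M^1(x)\subset\Sigma$. Keep those that meet the layer. Every point of $P$ has depth at least $6|\tilde g_p|$, so the boxes kept have $|\tilde g_p|\le\sigma$.

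Use index $p$ if $\sigma\ge b$, and index $p-1$ otherwise. Since $\sigma\ge\eps$, the total cost of the layer is
\[
\lesssim\sigma^{1-p/2}\,b^{p-1}\min\{b,\sigma\}\,\eps^{-p}.
\]
On $\sigma\ge b^2$, this expression is largest at $\sigma=b^2$ or at $\sigma=b$. Its values there are $b^3\eps^{-p}$ and $b^{1+p/2}\eps^{-p}$, both at most $b^{\kappa_p}\eps^{-p}$.
\end{proof}

\section{Upper bounds for the number of multipliers}

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume $(\mathcal H_0)$, $(\mathcal H_1)$, $(\mathcal H_2')$ and $(C_0)$. For every bounded set $\F\subset\winf F(A)$,
\[
N_k(\eps)\lesssim\eps^{-\beta(0)},\qquad
N_+(\eps)\lesssim\eps^{-\beta(\kappa_p)}\ell^2,\qquad
N_{\rm w}(\eps)\lesssim\eps^{-\beta(p)}.
\]
If $S$ is polyhedral, then $N_+(\eps)\lesssim\eps^{-\beta(p)}\ell^p$.
\end{theorem}

\begin{proof}
Let $H:=\{y':y\in\F\}$, and let $c_0$ be a large constant. Call $(\tau,u)$ \emph{accurate at} $w\in W$ if
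\[
\tau(w)\in S^+\quad\text{and}\quad\varphi(w,\tau(w),u)\ge v(w)-c_0\eps .
\]
By \eqref{eq:fy} and Lemma~\ref{lem:dict}(ii), a pair that is accurate at some point of $D_{y'}(2\eps)$ certifies $y-(2+c_0)\eps k$. Rescaling $\eps$ changes only the constants. It is therefore enough to find a family of pairs such that, in each cap $D_\eta(2\eps)$ with $\eta\in H$, some pair is accurate at some point.

$\bullet$ \emph{Step 1. Rank-one operators.} Take an optimal pair for each weight in Lemma~\ref{lem:caps}(i). This gives $N_k(\eps)\lesssim\eps^{-d/2}$. Alternatively, take an $\eps$-net of $\{z\in S^+:|z|\le R\}\times\U$. Since $\varphi$ is Lipschitz, at every weight some member of the net is accurate. This gives $N_k(\eps)\lesssim\eps^{-p-q}$, and the first bound follows.

For the other bounds let $\kappa=p$ or $\kappa=\kappa_p$, as appropriate. If $\beta(\kappa)=d/2$, they follow from $N_{\rm w}\le N_+\le N_k$. So assume $2(p+q)<d+\kappa$. Then $p<d$. Put
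\[
b:=\eps^{(p+q)/(d+\kappa)}\in[\sqrt\eps,1],\qquad a:=\eps/b,
\]
so that
\begin{equation}\label{eq:balance}
b^{-d}=b^\kappa\eps^{-p-q}=\eps^{-\beta(\kappa)}.
\end{equation}

$\bullet$ \emph{Step 2. A random family.} Take $\Q$ from Lemma~\ref{lem:cover}, using case (a) for $N_{\rm w}$ and case (b) or (c) for $N_+$. Let $\U_\eps\subset\U$ be an $\eps$-net with $\lesssim\eps^{-q}$ points. For each $u\in\U_\eps$, each $Q\in\Q$ and each $I$ of cardinality $j_Q$, draw $\lceil n(Q)\rceil$ maps \eqref{eq:tau} and pair them with $u$. All draws are independent. The number of pairs is $\lesssim\eps^{-q}\sum_\Q n(Q)$. In cases (b) and (c) all the operators are positive, because $\tau(W)\subset3Q\subset S^+$.

$\bullet$ \emph{Step 3. One cap.} Let $D=D_\eta(\eps)$ belong to the family $\mathcal D$ of Lemma~\ref{lem:caps}(ii). Call $D$ \emph{missed} if no drawn pair is accurate at any point of $D$. We claim that
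\begin{equation}\label{eq:miss}
\Pr(D\text{ is missed})\lesssim a^d/\vol D .
\end{equation}
For $u\in\U_\eps$ and $Q\in\Q$ put
\[
E_{u,Q}:=\{(w,z)\in D\times(Q\cap S^+):\ \varphi(w,z,u)\ge f_\eta(w)+v(w)-c_1\eps\}.
\]
This set is compact and convex, because $\varphi(\cdot,\cdot,u)$ is concave and $f_\eta+v$ is affine. For large $c_1$, the projections $E'_{u,Q}$ on $W$ cover $D$. Indeed, for $w\in D$ we have $f_\eta(w)\le\eps$, and an optimal pair for $w$ is at distance $\lesssim\eps$ from $(S^+\cap\bigcup\Q)\times\U_\eps$.

Suppose that a map $\tau$ drawn for $(u,Q,I)$ satisfies $|\tau(w)-z|\le(p-j_Q)\eps$ for some $(w,z)\in E_{u,Q}$. Then $\tau(w)\in S^+$: in case (a) because $\tau(w)=z$, and otherwise by positivity. Since $f_\eta\ge0$ and $\varphi$ is Lipschitz, $(\tau,u)$ is accurate at $w$, provided $c_0$ is large. By Lemma~\ref{lem:random}, each draw has this property with probability
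\[
\gtrsim a^{-j_Q}\vol(\pi_IE'_{u,Q})/n(Q).
\]

For some $j\in\{1,\dots,p\}$, the union $D'$ of the sets $E'_{u,Q}$ with $j_Q=j$ has volume at least $(\vol D)/p$. By the Loomis--Whitney inequality \cite{LW}, a compact set of volume $V$ in $\R^n$ has a projection of volume at least $V^{(n-1)/n}$ on some coordinate hyperplane. Iterating, we find $I$ of cardinality $j$ with
\[
\sum_{u,\ Q:\,j_Q=j}\vol(\pi_IE'_{u,Q})\ge\vol(\pi_ID')\gtrsim(\vol D)^{j/d}.
\]
By independence, $D$ is missed with probability at most $\exp(-c(a^{-d}\vol D)^{j/d})$. Since $\exp(-ct^{j/d})\lesssim1/t$ for $t>0$, this proves \eqref{eq:miss}.

$\bullet$ \emph{Step 4. Completing the family.} By \eqref{eq:miss} and Lemma~\ref{lem:caps}(ii), the expected number of missed caps is $\lesssim a^d\eps^{-d}=b^{-d}$. Fix an outcome with no more than the expected number. For each missed cap, add an optimal pair for one of its points; its operator is rank-one. Discard the pairs that are accurate nowhere. The remaining operators are weakly positive by Lemma~\ref{lem:dict}(i).

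Every cap $D_\eta(2\eps)$, $\eta\in H$, contains a member of $\mathcal D$, so this family has the required property. Its size is
\[
\lesssim b^{-d}+\eps^{-q}\sum_{Q\in\Q}n(Q).
\]
Lemma~\ref{lem:cover} and \eqref{eq:balance} now give the three remaining bounds.
\end{proof}

\begin{remark}
The gain does not come from large multipliers. The cells lie in a fixed bounded set, so the operators constructed above stay bounded as $\eps\to0$.
\end{remark}

\section{Lower bounds via problems with prescribed multipliers}

We first build a problem whose optimal pairs are prescribed at given weights. We then choose these pairs at random, in such a way that no operator fits many of them.

\subsection{Prescribing the optimal pairs}

\begin{lemma}\label{lem:real}
Let $(w_i,z_i,u_i)$ be a countable family in $W\times S^+\times[0,1]^q$. Suppose that $\inf_i|z_i|>0$, that $b_i:=\inf_{i'\ne i}|w_i-w_{i'}|$ is finite and positive for every $i$, and that
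\begin{equation}\label{eq:flat}
|z_i-z_{i'}|+|u_i-u_{i'}|\lesssim|w_i-w_{i'}|^2\qquad\text{for all }i,i' .
\end{equation}
Then there are a problem {\rm(RVP)} with $\U=[0,1]^q$, satisfying the hypotheses of Section~2, and points $y_i\in\wmin F(A)$ with the following property. If $(\tau,u)$ certifies $y_i-\eps k$, then some $w\in W$ satisfies
\[
|w-w_i|\le\eps/b_i,\qquad|\tau(w)-z_i|+|u-u_i|\lesssim\eps ,
\]
with a constant independent of $i$. Moreover $X$ is finite-dimensional, $C$ is compact, $F$ and $G_u$ are linear, and $G_u$ is affine in $u$.
\end{lemma}

\begin{proof}
Fix $e\in\inte S$ and let $X:=Y\times\R^{p+q}$. For $x=(y,\chi)$ with $\chi=(\chi_1,\chi_2)\in\R^p\times\R^q$, put
\[
F(x):=y,\qquad G_u(x):=\chi_1+(u\cdot\chi_2)e .
\]
Then $z\cdot G_u(x)=\theta(z,u)\cdot\chi$, where $\theta(z,u):=(z,(z\cdot e)u)$. The set $\theta(S^+\times\U)$ is a convex cone, so $(\mathcal H_1)$ holds. Write $\theta_i:=\theta(z_i,u_i)$. By \eqref{eq:flat}, the $z_i$ are bounded and $|\theta_i-\theta_{i'}|\le\Lambda|w_i-w_{i'}|^2$ for some $\Lambda>0$. For a large $R_0$, define
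\[
C:=\{(y,\chi):\ |(y,\chi)|\le R_0,\ \ \la w_i,y\ra+\theta_i\cdot\chi\ge-|w_i|^2\ \text{ for all }i\}.
\]
Hypotheses $(\mathcal H_0)$ and $(\mathcal H_2')$ are clear. The point with $y=(\sup_i z_i\cdot e)k$ and $\chi=(-e,0)$ shows $(C_0)$.

Put $y_i:=(-2w_i,|w_i|^2)$, so that $\la w,y_i\ra=|w-w_i|^2-|w|^2$. For $\eta\in\R^d$ and $\chi\in\R^{p+q}$ let
\[
x_i(\eta,\chi):=\big(y_i+(\eta,\,-w_i\cdot\eta-\theta_i\cdot\chi),\ \chi\big).
\]
At $x=x_i(\eta,\chi)$ we have, for all $w,z,u$,
\begin{equation}\label{eq:test}
\la w,F(x)\ra+z\cdot G_u(x)=\la w,y_i\ra+(w-w_i)\cdot\eta+(\theta(z,u)-\theta_i)\cdot\chi .
\end{equation}
Taking $(w,z,u)=(w_{i'},z_{i'},u_{i'})$, we see that $x_i(\eta,0)\in C$ for $|\eta|\le b_i$, and that $x_i(0,\chi)\in C$ for $|\chi|\le1/\Lambda$. In particular $(y_i,0)\in A$. Every $x\in A$ has $z_i\cdot G_{u_i}(x)\le0$, and hence $\la w_i,F(x)\ra\ge-|w_i|^2=\la w_i,y_i\ra$. So $y_i\in\wmin F(A)$.

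Suppose that $(\tau,u)$ certifies $y_i-\eps k$. Take $w$ from Lemma~\ref{lem:dict}(ii) and put $z:=\tau(w)$. The left side of \eqref{eq:test} is then at least $\la w,y_i\ra-\eps$ on $C$. The two families of test points give
\[
|w-w_i|\le\eps/b_i,\qquad|\theta(z,u)-\theta_i|\le\Lambda\eps .
\]
The second inequality implies $|z-z_i|\lesssim\eps$ and $(z_i\cdot e)|u-u_i|\lesssim\eps$. Finally, $z_i\cdot e\gtrsim|z_i|\gtrsim1$.
\end{proof}

\subsection{Random configurations}

For each large integer $J$ we define a \emph{cloud} of $2^{dJ}$ triples. Constants will not depend on $J$, and $s\lessapprox t$ means $s\le J^ct$. Put
\[
b:=2^{-J},\qquad\rho:=\tfrac12-\tfrac1J .
\]
For $j\le J$, the numbers $\rho^j$ and $2^{-j}$ are comparable.

The triples are indexed by words $\omega=(\omega_1,\dots,\omega_J)$ with letters in $\{0,1\}^d$. Let $\omega|j$ be the prefix of length $j$. For each nonempty prefix $\alpha$, take uniform variables $\xi_\alpha\in[0,1]^d$ and $\nu_\alpha\in[0,1]^{p+q}$, all independent. Fix $\bar w\in\inte W$ and put
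\[
w_\omega:=\bar w+(J^{-1},0,\dots,0)+J^{-3}\sum_{j=1}^J\rho^j\big(\omega_j+J^{-1}\xi_{\omega|j}\big).
\]

\emph{Type I (any $S$).} Fix $\bar z\in\inte S^+$ and put
\[
(z_\omega,u_\omega):=(\bar z,0)+J^{-8}\sum_{j=1}^J4^{-j}\nu_{\omega|j}.
\]

\emph{Type II (the second-order cone, $p\ge3$).} In suitable orthonormal coordinates,
\[
S=S^+=\{(s,\zeta,t)\in\R\times\R^{p-2}\times\R:\ s,t\ge0,\ 2st\ge|\zeta|^2\}.
\]
Put $h(s,\zeta,t):=t-|\zeta|^2/(2s)$. Let $\sigma:=b$ if $p=3$, and $\sigma:=b^2$ if $p\ge4$. Define
\[
(s_\omega,\zeta_\omega,h_\omega,u_\omega):=(1,0,0,0)+J^{-8}\sum_{j=1}^J4^{-j}\nu_{\omega|j},
\]
except that in the coordinate $h_\omega$ the factor $4^{-j}$ is replaced by $\min\{\sigma,4^{-j}\}$. Thus $0\le h_\omega\le\sigma$. Let $z_\omega\in S^+$ be the point with first coordinates $(s_\omega,\zeta_\omega)$ and with $h(z_\omega)=h_\omega$. We use different base points $\bar w$ for the two types.

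\begin{lemma}\label{lem:cloud}
Let $J_0$ be large. For all values of the random variables, the union of the clouds with $J\ge J_0$ satisfies the assumptions of Lemma~\ref{lem:real}. In the $J$th cloud, $b_\omega\gtrsim J^{-4}b$.
\end{lemma}

\begin{proof}
The triples lie in $W\times S^+\times[0,1]^q$, and the $z_\omega$ stay away from $0$. Suppose that two words of one cloud first differ at position $j$. In some coordinate, the sums defining their weights differ by at least
\[
\rho^j\Big(1-\frac1J-\Big(1+\frac1J\Big)\frac{\rho}{1-\rho}\Big)=\frac{2\rho^j}{J+2}.
\]
So the weights are $\gtrsim J^{-4}2^{-j}$ apart, while the pairs $(z_\omega,u_\omega)$ differ by $\lesssim J^{-8}4^{-j}$. For clouds $J<J'$ of the same type, the weights are $\gtrsim J^{-2}$ apart and the pairs differ by $\lesssim J^{-8}$. For different types, the weights are $\gtrsim1$ apart.
\end{proof}

We treat three classes of affine maps together:
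\begin{itemize}[nosep]
\item constant maps, with $\kappa=0$ and clouds of type I;
\item all affine maps, with $\kappa=p$ and clouds of type I;
\item maps with $\tau(W)\subset S^+$, with $\kappa=\kappa_p$ and clouds of type II.
\end{itemize}
For each class put $\eps=\eps_J:=b^{d/\beta(\kappa)}$ and $a:=\eps/b$. By \eqref{eq:beta},
\begin{equation}\label{eq:scales}
\eps\le b^2,\qquad\eps^{p+q}\le b^{d+\kappa}.
\end{equation}
Say that $(\tau,u)$ \emph{fits} $\omega$ if some $w\in\R^d$ satisfies
\[
|w-w_\omega|\le J^5a,\qquad|\tau(w)-z_\omega|+|u-u_\omega|\le J\eps .
\]

\begin{lemma}\label{lem:prob}
Fix $(\tau,u)$ with $\tau$ in one of the three classes, a word $\omega$, and $j\in\{1,\dots,J\}$. Put $r:=2^{-j}$. Conditionally on all variables except $\xi_{\omega|j}$ and $\nu_{\omega|j}$, the probability that $(\tau,u)$ fits $\omega$ is $\lessapprox(b/r)^d$. The bound is uniform in all these choices.
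\end{lemma}

\begin{proof}
Under the conditioning, $w_\omega$ is uniform in a cube of side $J^{-4}\rho^j\gtrapprox r$. The coordinates of $(z_\omega,u_\omega)$ in type I, and of $(s_\omega,\zeta_\omega,u_\omega)$ in type II, are uniform in intervals of length $J^{-8}r^2$. The variable $h_\omega$ is uniform in an interval of length $J^{-8}\min\{\sigma,r^2\}$. All these variables are independent. In particular, the condition $|u-u_\omega|\le J\eps$ contributes a factor $\lessapprox(\eps/r^2)^q$.

$\bullet$ \emph{Step 1. An estimate for any affine map.} Let $\hat\tau$ and $\hat z_\omega$ consist of the first $n$ coordinates of $\tau$ and $z_\omega$, where $n\le p$ in type I and $n\le p-1$ in type II. We claim that
\begin{equation}\label{eq:affine}
\Pr\big(\exists w:\ |w-w_\omega|\le J^5a,\ |\hat\tau(w)-\hat z_\omega|\le J\eps\big)\lessapprox(a/r)^n .
\end{equation}
By the singular value decomposition, in suitable orthonormal coordinates $\hat\tau(w)_l=\lambda_lw_l+m_l$ with $\lambda_l\ge0$. For $l>d$ the linear term is absent, and we set $\lambda_l=0$. Enclose the two cubes in cubes of comparable sides that are parallel to the new axes. Passing to the uniform distributions on these loses only a constant factor. The event then implies the $n$ independent conditions
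\[
|(\hat z_\omega)_l-\lambda_l(w_\omega)_l-m_l|\le J^5(\eps+\lambda_la).
\]
Each of them has probability
\[
\lessapprox\frac{\eps+\lambda_la}{\max\{r^2,\lambda_lr\}}\le\frac{\eps}{r^2}+\frac ar\le\frac{2a}r,
\]
because $\eps=ab$ and $b\le r$. This proves \eqref{eq:affine}.

$\bullet$ \emph{Step 2. Type I.} The probability of fitting is $\lessapprox\Pi(r)$, where $\Pi(r):=(\eps/r^2)^{p+q}$ for constant maps, and $\Pi(r):=(\eps/r^2)^q(a/r)^p$ for general maps. In both cases \eqref{eq:scales} gives
\begin{equation}\label{eq:ends}
\Pi(b)=(\eps/b^2)^{p+q}\le1,\qquad\Pi(1)=\eps^{p+q}b^{-\kappa}\le b^d .
\end{equation}
Since $\Pi$ is a monomial in $r$, it follows that $\Pi(r)\le(b/r)^d$ on $[b,1]$.

$\bullet$ \emph{Step 3. Type II: positivity limits the slopes.} Write $\tau=(s,\zeta,t)$, a triple of affine functions. Let $V$ be the ball of radius $2/J$ about $\bar w$. For large $J$, it contains the $J^5a$-neighborhood of every possible $w_\omega$, and its distance to the boundary of $W$ is $\gtrsim1$.

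We may assume that $\tau(w_0)$ is within $J\eps$ of a possible value of $z_\omega$ for some $w_0\in V$, since otherwise the probability is zero. Then $\tau(w_0)$ is close to $(1,0,0)$, and $h(\tau(w_0))\lessapprox\sigma$. Put
\[
\vartheta:=\zeta(w_0)/s(w_0),\qquad\tilde\zeta:=\zeta-s\vartheta,\qquad
\tilde t:=t-\vartheta\cdot\zeta+\tfrac12s|\vartheta|^2 .
\]
This substitution preserves $s$ and $2st-|\zeta|^2$, so it maps $S$ into itself. Hence $(s,\tilde\zeta,\tilde t)\in S$ on $W$. Also $\tilde t(w_0)=h(\tau(w_0))$.

A nonnegative affine function on $W$ is bounded there, together with its gradient, by a constant times its value at $w_0$. So on $W$,
\[
s+|\nabla s|\lesssim1,\qquad\tilde t+|\nabla\tilde t|\lessapprox\sigma,\qquad
|\tilde\zeta|+|\nabla\tilde\zeta|\lessapprox\sqrt\sigma .
\]
The last bound holds because $\tilde\zeta$ is affine and $|\tilde\zeta|^2\le2s\tilde t$. Moreover $s\ge\frac12$ on $V$. Therefore the functions
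\[
\zeta/s=\vartheta+\tilde\zeta/s\qquad\text{and}\qquad h\circ\tau=\tilde t-|\tilde\zeta|^2/(2s)
\]
have Lipschitz constants $\lessapprox\sqrt\sigma$ and $\lessapprox\sigma$ on $V$, respectively. Since $b^2\le\sigma\le b$, fitting implies
\begin{align}
|\zeta_\omega/s_\omega-(\zeta/s)(w_\omega)|&\lessapprox\eps+a\sqrt\sigma\le2a\sqrt\sigma,\label{eq:tang}\\
|h_\omega-h(\tau(w_\omega))|&\lessapprox\eps+a\sigma\le2\eps.\label{eq:norm}
\end{align}

$\bullet$ \emph{Step 4. Type II: the probability.} Integrate first over $h_\omega$. Condition \eqref{eq:norm} contributes a factor $\lessapprox\eps/\min\{\sigma,r^2\}$. For the variables $(w_\omega,s_\omega,\zeta_\omega)$ we have two estimates. Inequality \eqref{eq:affine} with $n=p-1$ gives the factor $(a/r)^{p-1}$. Integrating \eqref{eq:tang} over $\zeta_\omega$, and then using \eqref{eq:affine} with $n=1$, gives the factor $(a\sqrt\sigma/r^2)^{p-2}(a/r)$. So the probability of fitting is $\lessapprox\Pi(r)$, where now
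\[
\Pi(r):=\Big(\frac\eps{r^2}\Big)^q\frac{\eps}{\min\{\sigma,r^2\}}\Big(\frac ar\Big)^{p-1}\min\Big\{1,\frac{\sqrt\sigma}r\Big\}^{p-2}.
\]
Both relations in \eqref{eq:ends} hold again, because $b^{1-p}\sigma^{p/2-2}=b^{-\kappa_p}$. For $p\ge4$, the function $\Pi$ is a monomial on $[b,1]$, and we are done. For $p=3$, it is a monomial on each of $[b,\sqrt b]$ and $[\sqrt b,1]$, so it remains to check $r=\sqrt b$. By \eqref{eq:scales}, $\eps^{3+q}$ is at most the geometric mean of $b^{6+2q}$ and $b^{d+5/2}$. Hence
\[
\Pi(\sqrt b)=\eps^{3+q}b^{-4-q}\le b^{d/2+1/4}\le b^{d/2}.\qedhere
\]
\end{proof}

\subsection{Sharpness of the exponents}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d,p\ge1$, $q\ge0$, the cones $K,S$ and the vector $k\in\inte K$ be given. There are a problem {\rm(RVP)} satisfying the hypotheses of Theorem~\ref{thm:upper} and a constant $c$ such that, for $\F=\wmin F(A)$ and all small $\eps$,
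\[
N_k(\eps)\ge\eps^{-\beta(0)}\ell^{-c},\qquad N_+(\eps)\ge N_{\rm w}(\eps)\ge\eps^{-\beta(p)}\ell^{-c}.
\]
If $S$ is the second-order cone and $p\ge3$, the same problem also satisfies
\[
N_+(\eps)\ge\eps^{-\beta(\kappa_p)}\ell^{-c}.
\]
\end{theorem}

\begin{proof}
Fix a large $J$ and one of the classes, with $\eps=\eps_J$. The third class and the clouds of type II are used only for the last assertion.

$\bullet$ \emph{Step 1. One pair fits few words.} Fix a pair $(\tau,u)$ of the class. Let $E_\omega$ be the event that it fits $\omega$, and let $\Xi$ be the number of words that it fits. The event $E_\omega$ depends only on the variables attached to the prefixes of $\omega$.

Let $m:=J^2$. Take words $\omega^1,\dots,\omega^i$ with $0\le i<m$, and let $E$ be the intersection of their events. For any other word $\omega$, let $j\ge1$ be least such that $\omega|j$ is not a prefix of any of them. Then $E$ does not depend on the variables attached to $\omega|j$. By Lemma~\ref{lem:prob},
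\[
\Pr(E\cap E_\omega)\lessapprox2^{-d(J-j)}\Pr(E).
\]
At most $m2^{d(J-j+1)}$ words have a given $j$. Summing over $j$, and including the words $\omega^1,\dots,\omega^i$ themselves, we get $\sum_\omega\Pr(E\cap E_\omega)\le J^{c_2}\Pr(E)$. Induction on $i$ gives $\mathbb E\,\Xi^m\le J^{c_2m}$. By Markov's inequality,
\begin{equation}\label{eq:tail}
\Pr(\Xi\ge2J^{c_2})\le2^{-J^2}.
\end{equation}

$\bullet$ \emph{Step 2. A net of pairs.} Fix a ball $B\subset\R^{d+p}$ that contains the unit neighborhood of every possible point $(w_\omega,z_\omega)$. Consider the pairs $(\tau,u)$ of the class for which the graph of $\tau$ meets $B$. Encode such a pair by the orthogonal projector onto the direction space of the graph, the point of the graph nearest to the origin, and $u$. The codes form a bounded set in a fixed Euclidean space. Let $\mathcal N$ be a set of pairs whose codes form an $\eps$-net of this set, with at most $2^{cJ}$ members. If two codes are within $\eps$, then each point of $B$ on one graph is at distance $\lesssim\eps$ from the other graph.

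By \eqref{eq:tail}, with probability tending to $1$ as $J\to\infty$, every member of $\mathcal N$ fits fewer than $2J^{c_2}$ words. For each large $J$, fix clouds for which this holds for all the classes in use.

$\bullet$ \emph{Step 3. The problem.} By Lemma~\ref{lem:cloud}, we may apply Lemma~\ref{lem:real} to the union of these clouds. Suppose that a pair $(\tau,u)$ of the class certifies $y_\omega-\eps_Jk$, where $\omega$ belongs to the $J$th cloud of the relevant type. Then some $w$ satisfies
\[
|w-w_\omega|\lesssim J^4a,\qquad|\tau(w)-z_\omega|+|u-u_\omega|\lesssim\eps_J .
\]
Since $\eps_J\le a$, a member of $\mathcal N$ nearest to $(\tau,u)$ fits $\omega$ when $J$ is large. This member does not depend on $\omega$. So one pair certifies fewer than $2J^{c_2}$ of the $2^{dJ}=\eps_J^{-\beta(\kappa)}$ points $y_\omega-\eps_Jk$.

This proves the bounds at $\eps=\eps_J$. They extend to all small $\eps$ by monotonicity, because $\eps_J/\eps_{J+1}$ is constant and $J\lesssim\log(1/\eps_J)$.
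\end{proof}

\section{Applications to robust multiobjective programming}

\subsection{Comparison of the three dual problems}

For given $K$, $S$, $k$ and $q$, define the \emph{exponent} of a dual problem as the supremum of $\limsup_{\eps\to0}\log N(\eps)/\log(1/\eps)$ over all problems satisfying our hypotheses and all bounded $\F$. Here $N$ is the corresponding one of $N_k$, $N_+$, $N_{\rm w}$.

\begin{corollary}
\begin{itemize}[nosep]
\item[\rm(i)] The exponents of $(\mathrm{RVD}^k)$ and $(\mathrm{RVD}_w)$ are $\beta(0)$ and $\beta(p)$. They differ if and only if $d>p+2q$.
\item[\rm(ii)] If $S$ is polyhedral, the exponent of {\rm(RVD)} is $\beta(p)$.
\item[\rm(iii)] If $S$ is the second-order cone and $p\ge3$, the exponent of {\rm(RVD)} is $\beta(\kappa_p)$, the largest possible for a cone in $\R^p$. The three exponents are then pairwise distinct if and only if $d>2(p+q)-\kappa_p$.
\end{itemize}
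\end{corollary}

\begin{proof}
The values follow from Theorems~\ref{thm:upper} and \ref{thm:lower}. For $0\le\kappa<\kappa'$, formula \eqref{eq:beta} shows that $\beta(\kappa')<\beta(\kappa)$ exactly when $2(p+q)<d+\kappa'$. For $p\ge3$ we have $0<\kappa_p<p$.
\end{proof}

\subsection{Uncertain inequality constraints}

Consider the problem
\[
\wmin\{(f_0(x),\dots,f_d(x)):\ x\in C,\ g_t(x,u_t)\le0\ \ \forall u_t\in U_t,\ t=1,\dots,p\}
\]
with the componentwise order. The set $C$ is closed and convex, the sets $U_t\subset\R^{q_t}$ are compact and convex, and $q:=\sum_tq_t$. The functions $f_i$ and $g_t(\cdot,u_t)$ are convex and continuous on $X$, and bounded on $C$. Each $g_t(x,\cdot)$ is concave and Lipschitz, uniformly in $x\in C$. Assume that the problem is feasible, and that for each scenario $u=(u_t)_t$ some $x\in C$ satisfies $g_t(x,u_t)<0$ for all $t$.

\begin{corollary}\label{cor:ineq}
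There is a family of $\lesssim\eps^{-\beta(p)}\ell^p$ pairs, each consisting of a nonnegative matrix $(\lambda_{it})$ and a scenario $u$, with the following property. For every weakly efficient value $y$, one of the pairs satisfies
\[
\max_{0\le i\le d}\Big\{f_i(x)+\sum_{t=1}^p\lambda_{it}\,g_t(x,u_t)-y_i\Big\}\ge-\eps\qquad\text{for all }x\in C .
\]
\end{corollary}

\begin{proof}
Take $K=\R^{d+1}_+$, $S=\R^p_+$ and $k=(1,\dots,1)$. The positive operators are the nonnegative matrices. Hypothesis $(\mathcal H_1)$ follows from concavity, by adding the multipliers and averaging the scenarios constraint by constraint, as in \cite[Corollary 7.4]{DL}. Now apply the polyhedral case of Theorem~\ref{thm:upper}.
\end{proof}

\begin{example}
Take three objectives and one inequality constraint, without uncertainty, so that $d=2$, $p=1$ and $q=0$. In $(\mathrm{RVD}^k)$ all objectives put the same price on the constraint, and about $\eps^{-1}$ prices can be necessary. In (RVD) each objective has its own price, and about $\eps^{-2/3}$ price vectors always suffice. Allowing negative prices, as $(\mathrm{RVD}_w)$ does, cannot lower the exponent $2/3$.
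\end{example}

\begin{remark}
These results measure the size of a dual certificate for one objective mapping $F$. They are not running-time bounds, since each pair leaves a vector problem over $C$ to be solved. The exact powers of the logarithms are not determined here.
\end{remark}

\end{document}
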